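# Tracking with a second-order budget Perceptron: a sharp threshold for random eviction

Claude

*Autonomous unpublished manuscript*

**Abstract** The Randomized Budget Second-Order Perceptron (RBSOP) predicts by ridge regression, with parameter $a$, on at most $B$ stored mistakes, and makes room for a new one by discarding an old one uniformly at random. Cavallanti, Cesa-Bianchi, and Gentile introduced this algorithm and left its analysis open. We show that, on unit-norm instances, its worst-case behavior changes abruptly at $a=1$. For $a\ge1$ we prove a shifting bound on the expected number of mistakes. If $U$ bounds the norm of the comparison classifiers and $\Gamma$ bounds the effective dimension, a budget of order $U\Gamma$ suffices for fixed $a>1$, and one of order $U\Gamma^2$ suffices for $a=1$. For every fixed $a<1$ no such bound holds. Whenever $C\ln B\le d\le B/C$, with $C$ depending on $a$, there is a fixed sequence in $\mathbb R^d$ on which a classifier of constant norm has hinge loss $O(B\ln B)$, while RBSOP makes $Be^{\Omega(d)}$ mistakes with high probability. In the same range of dimensions, a classifier of norm $O(B/d)$ defeats RBSOP for every fixed $a>0$. Hence, in that range, the algorithm's trade-off for fixed $a>1$ is $U=\Theta(B/d)$.

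**Keywords** Mistake bounds · Second-order Perceptron · Budget algorithms · Lower bounds

## 1 Introduction

A kernel Perceptron stores one support vector per mistake, so a learner with room for only $B$ of them must eventually forget. The Forgetron of Dekel, Shalev-Shwartz, and Singer (2008) does so while competing with classifiers of norm $U=O(\sqrt{B/\ln B})$. Cavallanti, Cesa-Bianchi, and Gentile (2007) reached $U=\Theta(\sqrt B)$, which is optimal in unrestricted dimension, by evicting a random support vector. They analyzed this Randomized Budget Perceptron (RBP) against shifting classifiers. Sutskever (2009) interpreted both eviction rules as forms of regularization, and Liao, Li, Liao, Hu, and Dang (2024) obtained the order $\sqrt B$ deterministically.

These are first-order algorithms. Cavallanti et al. also applied random eviction to the second-order Perceptron of Cesa-Bianchi, Conconi, and Gentile (2005). The resulting algorithm, RBSOP, performed well in their experiments, where its regularization parameter was set to $a=1$. Their last open problem asks whether the budget analysis extends to it. Other methods exploit the geometry of the data by selecting which vectors to keep, through projections (Orabona, Keshet, & Caputo, 2008) or ridge leverage scores (Calandriello, Lazaric, & Valko, 2017). Their storage is not fixed in advance, and their analyses do not cover uniform eviction. We know of no earlier mistake bound for RBSOP, and of no lower bound other than those that apply to budget algorithms in general.

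The answer turns out to depend on $a$. Removing a random vector shrinks the first-order weight vector in expectation. In the second-order algorithm it also shrinks the matrix that gets inverted, and this can enlarge the predictions. We prove that the first effect prevails when $a\ge1$, and derive a shifting bound. For every $a<1$ we construct sequences on which the second effect prevails. After a prefix of length $O(B\ln B)$ these sequences are separable with a constant margin, yet the algorithm keeps erring for a time exponential in the dimension. The value $a=1$ used in the experiments is therefore exactly critical. A variant of the construction shows that our trade-off between norm and budget is the true one for fixed $a>1$. Both lower bounds are specific to RBSOP and assume $C\ln B\le d\le B/C$.

The rest of this section fixes notation. Section 2 describes the algorithm and proves the shifting bound. Section 3 contains the lower bounds, and Section 4 lists some open problems. We use the linear kernel throughout. The upper bound depends only on inner products, so it holds for any normalized kernel.

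### 1.1 Basic definitions, preliminaries and notation

In trial $t$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|=1$ and predicts the label $y_t\in\{-1,+1\}$. We write $z_t=y_tx_t$. The finite sequence of examples and the comparison vectors $u_t$ are fixed before the algorithm draws its random choices. The hinge loss in trial $t$ is $\max\{0,1-u_t^\top z_t\}$. Let $M$ be the number of mistakes, let $D$ be the hinge loss summed over mistaken trials, and put
$$U=\max_t\|u_t\|,\qquad S_{\rm tot}=\sum_t\|u_t-u_{t-1}\|.$$

For a set $\mathcal S$ of trials define
$$v=\sum_{i\in\mathcal S}z_i,\qquad A=aI+\sum_{i\in\mathcal S}z_iz_i^\top,\qquad w=A^{-1}v,\qquad \Phi=v^\top A^{-1}v .$$
For $i\in\mathcal S$ let $p_i=w^\top z_i$ and $\chi_i=z_i^\top(A-z_iz_i^\top)^{-1}z_i\le 1/a$. The *leverage* of $i$ is $h_i=z_i^\top A^{-1}z_i=\chi_i/(1+\chi_i)$. The *effective dimension* of $\mathcal S$ is $\sum_ih_i$, which is at most $d$. The Sherman–Morrison formula gives the standard leave-one-out identities
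$$\Phi(\mathcal S\setminus i)=\Phi(\mathcal S)-1+T_i,\qquad T_i=(1+\chi_i)(1-p_i)^2=(1-h_i)\bigl(1-w(\mathcal S\setminus i)^\top z_i\bigr)^2. \tag{1}$$
Removing $i$ divides $\det A$ by $1+\chi_i$.

## 2 The second-order Perceptron with random eviction

The algorithm is given in Fig. 1. Some formulations include $x_tx_t^\top$ in $A$ before predicting, which does not change the sign of the prediction. The value of $\mathrm{SGN}(0)$ is fixed but arbitrary.

> **Parameters:** $a>0$, budget $B\ge2$.
>
> **Initialization:** $\mathcal S=\emptyset$.
>
> **For** $t=1,2,\dots$
> 1. Receive $x_t$ and predict $\mathrm{SGN}(w(\mathcal S)^\top x_t)$.
> 2. Receive $y_t$. If the prediction was wrong:
>    - if $|\mathcal S|=B$, remove a uniformly random element of $\mathcal S$;
>    - add $t$ to $\mathcal S$.

**Fig. 1** The RBSOP algorithm

Throughout this section $a\ge1$, and $\Gamma\ge1$ bounds the effective dimension of every set of at most $B+1$ trials. We set
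$$\delta=\max\Bigl\{1-\frac1a,\ \frac1{5\sqrt\Gamma}\Bigr\},\qquad \Delta=\frac{\Gamma}{\delta^2}.$$

### 2.1 Analysis

The first lemma implies that a random removal decreases $\Phi$ in expectation whenever $\Phi$ is large. Its proof is in Appendix A.

**Lemma 1.** *For every set $\mathcal S$ of at most $B+1$ trials, $\sum_{i\in\mathcal S}T_i\le|\mathcal S|+6\Gamma/\delta-\delta\Phi/2$.*

We now index by mistakes. Thus $z_k,u_k$ belong to the trial of the $k$-th mistake, and $\mathcal S_k,v_k,A_k,\Phi_k$ describe the state after its update. The expectation $\mathbb E_k$ is conditional on the evictions made before that update. These determine $z_k$, $u_k$, and whether $k\le M$. Let $h^+_k$ be the leverage of $z_k$ in $\mathcal S_{k-1}\cup\{k\}$. The event $M>B$ is deterministic, and we may assume that it holds.

The next lemma combines Lemma 1 with the log-determinant argument of Cesa-Bianchi et al. (2005).

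**Lemma 2.** *Let $r_k=2h_k^++6\Gamma/(\delta B)$ and $\Lambda=\Gamma(1+\ln(1+B))$. For $B<k\le M$,*
$$\mathbb E_k\Phi_k\le\Bigl(1-\frac{\delta}{2B}\Bigr)\Phi_{k-1}+r_k. \tag{2}$$
*Moreover, $Y=\mathbb E\bigl[\Phi_B+\sum_{B<k\le M}r_k\bigr]$ is at most $2\Lambda+10\Gamma\,\mathbb EM/(\delta B)$.*

*Proof:* Compute $\Phi^+$ and the $T_i$ in $\mathcal S_{k-1}\cup\{k\}$. Since $z_k$ is a mistake, (1) gives $T_k\ge1-h_k^+$ and $\Phi^+\le\Phi_{k-1}+h_k^+$. In particular $\Phi_B\le\sum_{k\le B}h_k^+$. For $k>B$, Lemma 1 yields
$$\mathbb E_k\Phi_k=\Phi^+-1+\frac1B\sum_{i\in\mathcal S_{k-1}}T_i\le\Bigl(1-\frac\delta{2B}\Bigr)\Phi^++\frac{h_k^++6\Gamma/\delta}{B},$$
which implies (2).

An insertion increases $\ln\det(A/a)$ by at least $h_k^+$. Since $\chi_i\le1$, we have $\ln(1+\chi_i)\le2h_i$, so an eviction decreases it by at most $2\Gamma/B$ in expectation. Its final value is at most $\Lambda$, because $\ln(1+x)\le\frac{x}{1+x}(1+\ln(1+x))$ can be applied to each eigenvalue of $A/a-I$ (as in Calandriello et al., 2017). Hence $\mathbb E\sum_{k\le M}h_k^+\le\Lambda+2\Gamma\,\mathbb EM/B$, and the bound on $Y$ follows. □

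**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $a\ge1$, $\varepsilon\in(0,1]$, sequences of examples with unit-norm instances, and comparison sequences. If $B\ge C\varepsilon^{-3}U(\Delta+\sqrt{a\Delta})$, then RBSOP satisfies*
$$\mathbb EM\le(1+\varepsilon)\,\mathbb ED+\frac{C}{\varepsilon^2}\Bigl(U\Delta+\sqrt{(a+B)\Delta}\Bigr)S_{\rm tot}+CB\ln B .$$

*Remark 4.* Fix $\varepsilon$. The theorem allows $U$ of order $B/\Gamma$ for fixed $a>1$, and of order $B/\Gamma^2$ for $a=1$. When the effective dimension is small, this is far beyond $\sqrt B$. For $a=B+1$ we may always take $\Gamma=1$. This recovers the range $U=O(\sqrt B)$ and the shift term $O(S_{\rm tot}\sqrt B)$ of RBP.

*Proof of Theorem 3:* Put $\eta=\varepsilon/40$ and $F=30\Delta/\eta$. For large $C$ the hypothesis gives
$$FU\le\eta^2B,\qquad U\sqrt{aF}\le\eta B,\qquad 2U\le\eta B. \tag{3}$$
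Shifts may occur just when $\Phi$ is large, so we first set aside the stretches where it is large.

Summing (2) gives $\mathbb E\sum_{B<k\le M}\Phi_{k-1}\le2BY/\delta$. Hence, for some fixed residue class modulo $B$, the sum restricted to $k$ in that class has expectation at most $2Y/\delta$. Start a *block* of $B$ consecutive mistakes at each such $k>B$; the last block may be incomplete. There are at most $M/B$ blocks, and at most $2B$ mistakes precede them.

Call mistake $k$ *good* if $\Phi_{j-1}\le F$ for all $j\le k$ in its block, and *bad* otherwise. This is determined before the update of mistake $k$. If a block starts at $k_1$, then $\Phi_{k_1-1}+\sum_{k\text{ good}}(\Phi_k-\Phi_{k-1})$, summed within the block, is nonnegative. It exceeds $F$ if the block has a bad mistake. By Lemma 2, the expected number of bad mistakes is therefore at most
$$\frac BF\Bigl(\frac{2Y}\delta+Y\Bigr)\le\eta\,\mathbb EM+\frac{B\Lambda}\Gamma. \tag{4}$$

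On the good mistakes $k_1,\dots,k_2$ of a block $b$ we use the telescoping argument of Cavallanti et al. (2007). With $Q_k$ the evicted vector,
$$\sum_{k=k_1}^{k_2}u_k^\top z_k=u_{k_2}^\top v_{k_2}-u_{k_1}^\top v_{k_1-1}+\sum_{k=k_1+1}^{k_2}(u_{k-1}-u_k)^\top v_{k-1}+\sum_{k=k_1}^{k_2}u_k^\top Q_k .$$
Let $X_b$ be the maximum of $|u_k^\top v_{k-1}|$ over these $k$, or $0$ if there are none. We have $\mathbb E_kQ_k=v_{k-1}/B$ and $u_{k_2}^\top v_{k_2}\le X_b+2U$. For good $k$ we also have $\|v_{k-1}\|^2\le(a+B)F$. So the expected number of good mistakes is at most
$$\mathbb ED+\mathbb E\sum_b(3X_b+2U)+\sqrt{(a+B)F}\,S_{\rm tot}. \tag{5}$$

It remains to bound $X_b$. For a good $k$, put $x=u_k^\top v_{k-1}$ and $N=\sum_{i\in\mathcal S_{k-1}}\max\{0,-u_k^\top z_i\}$. Since $\sum_{i\in\mathcal S_{k-1}}|u_k^\top z_i|=x+2N$, the Cauchy–Schwarz inequality gives
$$x^2\le F\,u_k^\top A_{k-1}u_k\le F\bigl(aU^2+U(x+2N)\bigr).$$
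Thus $|x|\le FU+U\sqrt{aF}+\sqrt{2FUN}$.

Let $I_b$ consist of the mistakes in block $b$ and those stored at its start, and let $D_b$ be their total hinge loss. Put $Z_b=\sum_{i\in I_b}\sum_j\|u_j-u_{j-1}\|$, where $j$ runs from $i+1$ to the end of the block. Then $N\le D_b+Z_b$, and (3) implies
$$X_b\le4\eta B+\eta D_b+\frac{FU}{2\eta B}Z_b .$$

A stored vector survives $r$ complete blocks with probability at most $e^{-r}$, and $\sum_{r\ge0}e^{-r}<2$. Each mistake thus belongs to at most three sets $I_b$ in conditional expectation, so $\mathbb E\sum_bD_b\le3\,\mathbb ED$. Similarly, $\|u_j-u_{j-1}\|$ is counted at most $2B$ times in the block of $j$. In later blocks it is counted only for surviving members of $\mathcal S_{j-1}$, hence at most $2B$ more times in conditional expectation. So $\mathbb E\sum_bZ_b\le4BS_{\rm tot}$. Combining these bounds with (4) and (5),
$$(1-14\eta)\,\mathbb EM\le(1+9\eta)\,\mathbb ED+\Bigl(\frac{6FU}\eta+\sqrt{(a+B)F}\Bigr)S_{\rm tot}+2B+\frac{B\Lambda}\Gamma .$$
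Since $(1+9\eta)/(1-14\eta)\le1+\varepsilon$, the theorem follows. □

## 3 Lower bounds

Call a fixed sequence of examples with unit-norm instances in $\mathbb R^d$ *hard* if it has length at least $Be^{d/C}$ and, with probability at least $1-e^{-d/C}$, RBSOP errs in at least $99\%$ of its trials. Here $C$ is the constant of the theorem in question. In both theorems the hinge loss is summed over all trials, and the comparison vector does not shift.

**Theorem 5.** *For every $a\in(0,1)$ there is a constant $C$ such that, for all integers $B,d\ge2$ with $C\ln B\le d\le B/C$, there is a hard sequence on which some $u$ with $\|u\|\le C$ has hinge loss at most $CB\ln B$.*

**Theorem 6.** *For every $a>0$ there is a constant $C$ such that, for all integers $B,d\ge2$ with $C\ln B\le d\le B/C$, there is a hard sequence on which some $u$ with $\|u\|\le CB/d$ has hinge loss at most $CB$.*

*Remark 7.* Take $d=\lceil\ln^2B\rceil$ in Theorem 5 and let $B$ grow. RBSOP with the given $a<1$ makes more than any polynomial in $B$ mistakes. On the same sequence, RBSOP with $a=1$ makes $O(B\ln B)$ expected mistakes by Theorem 3. The second-order Perceptron without a budget also makes $O(B\ln B)$ mistakes, with the same $a<1$. This follows from the bound $M\le D+\sqrt{u^\top A_Mu\,\ln\det(A_M/a)}$ of Cesa-Bianchi et al. (2005). The failure is therefore caused by the evictions.

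*Remark 8.* For fixed $a>1$, Theorems 3 and 6 determine the largest norm that RBSOP can compete with as $\Theta(B/d)$, in the stated range of $d$. Taking $d$ proportional to $B$ shows that no fixed $a$ admits a dimension-free guarantee like that of RBP.

The idea of the construction is as follows. Most examples have only a tiny component in a certain subspace. They steer $v$ in that subspace while hardly changing $A$ there. We can make nearly all of them mistakes if something replenishes $\Phi$. Measure time in units of $B$ trials. Eviction shrinks $v$ at rate $1$, and hence $\Phi$ at rate $2$. But eviction also thins out a freshly inserted group of nearly orthogonal vectors. In a suitable direction this makes $A^{-1}$ grow at a rate close to $1+1/a$. When $a<1$, we gain by moving $v$ from one fresh group to the next. Once $\Phi$ is of order $B$, the surplus is large enough to hide a constant margin.

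### 3.1 The sequences

One construction serves both theorems. Case I refers to Theorem 5 and Case II to Theorem 6. All labels equal $-\mathrm{SGN}(0)$, so a trial is mistaken exactly when $w^\top z_t\le0$, and it suffices to specify the $z_t$.

**Constants.** In Case I define
$$H(x)=\frac{e^{-x}}{a+1}+\frac{1-e^{-x}}a,\qquad G(x)=\Bigl(\frac1{H(x)}-\frac{aL}{L+1}\Bigr)^{-1}.$$
Then $G'(0)/G(0)=(1+1/a)/(1+a/(L+1))$. Since $a<1$, we can fix $L\ge1$ so that this exceeds $2$. Next fix $\lambda\in(0,1]$ and $\tau\in(0,1/4]$ with $G'/G\ge2+4\lambda$ on $[0,3\tau]$.

Let $\zeta$ be a smooth function supported in $[\tau,3\tau]$ with $\sum_{r\in\mathbb Z}\zeta(s-r\tau)^2=1$ for all $s$. Put $\ell=\zeta/\sqrt G$ on that interval and $\ell=0$ elsewhere. For $\varrho\in[0,\lambda]$ we have $G\ell(\ell'+(1+\varrho)\ell)\le\zeta\zeta'-\lambda\zeta^2$. Therefore
$$\sum_{r\in\mathbb Z}\bigl[G\ell\,(\ell'+(1+\varrho)\ell)\bigr](s-r\tau)\le-\lambda. \tag{6}$$

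We shall fix, in this order, a large integer $J\ge4$, small constants $\eta$, $c_0$, $\varepsilon$, and a large $C$. All of them depend only on $a$. In Case II we instead set $\lambda=0$, $\tau=1/4$, $J=0$, $\eta=1$, and omit everything that concerns the cells defined below. Constants hidden in $O(\cdot)$ may depend on the choices made before $\varepsilon$, but not on $\varepsilon$, $C$, $B$, $d$ or the trial. Put
$$m=\lfloor d/2\rfloor,\qquad\sigma=\frac a{6(a+1)},\qquad R_0=c_0\sqrt m,\qquad n=\lfloor\varepsilon^2R_0^2\rfloor .$$
Let $R_1=\varepsilon\sqrt B$ in Case I and $R_1=R_0$ in Case II, and define
$$R(s)=\min\{R_0e^{\lambda s},R_1\},\qquad 1/\gamma=\lceil B/(\varepsilon^2R_1^2)\rceil .$$
For large $C$,
$$R_0\le R_1\le\varepsilon\sqrt B,\qquad n/2\le\gamma B\le\varepsilon^2R_1^2,\qquad d\le\varepsilon B,\qquad n\ge1/\varepsilon .$$
Let $s_1$ be the least $s\ge2$ with $R(s)=R_1$. It is $O(\ln B)$ in Case I and $2$ in Case II.

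**Directions.** We use the following mutually orthogonal subspaces, of total dimension at most $d$:

- two axes with unit vectors $\mathbf e$ (margin) and $\mathbf f$ (padding);
- a plane containing the rotating unit vector $o(s)=(\cos4s,\sin4s)$;
- the span of orthonormal *seeds* $b_1,\dots,b_m$, whose sum we denote by $\bar b$;
- $J$ *cells*, numbered $0,\dots,J-1$, where cell $j$ has an orthonormal basis $e_{j,0},\dots,e_{j,n}$.

In cell $j$ define
$$\phi_{j,i}=\sqrt{L/n}\;e_{j,0}+\sqrt{1-L/n}\;e_{j,i}\quad(1\le i\le n),\qquad g_j=\frac1{\sqrt n}\sum_{i=1}^n\phi_{j,i}.$$
The plane, the seeds and the cells span the *signal space*. We write $z_t=\xi_t+\mu_t\mathbf e+q_t\mathbf f$ with $\xi_t$ in the signal space. The path along which we steer is
$$\bar v(s)=R(s)\Bigl[\sum_{r\ge1}\ell(s-r\tau)\,g_{r\bmod J}+\eta\min\{1,s/\tau\}\Bigl(o(s)-\sum_jg_j\Bigr)\Bigr].$$
It is continuous, starts at $0$, and is smooth except at no more than two points, where we use right derivatives. The path and its first two derivatives have norm $O(R(s))$.

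**Schedule.** First present $B$ examples alternating between $\mathbf f$ and $-\mathbf f$. All are mistakes, so they fill the store. Number the subsequent trials $t=1,\dots,t_{\max}=B\lceil e^{d/C}\rceil$, and call $s=t/B$ the *time* of trial $t$. There are three kinds of *batches*:

- a seed batch $b_1,\dots,b_m$, due at each time $0,1,2,\dots$;
- *cohort* $r\ge1$, namely $\phi_{j,1},\dots,\phi_{j,n}$ with $j=r\bmod J$, due at time $r\tau$;
- one margin batch, consisting of $\lceil\gamma B\rceil$ pairs $\mathbf e,-\mathbf e$, due at time $s_1$.

A batch occupies consecutive trials. It starts as soon as it is due and no other batch is in progress. Trials after the margin batch are *late*. In late trials, a seed or cell vector $\phi$ is presented as $\sqrt{1-\gamma^2}\,\phi+\gamma\mathbf e$, which we still call a copy of $\phi$.

A late trial outside the batches whose index is a multiple of $1/\gamma$ is a *marker*, with
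$$\xi_t=-\frac{10a}{\eta R_1}\,o(s),\qquad\mu_t=\sqrt{1-\|\xi_t\|^2},\qquad q_t=0.$$
Every remaining trial is a *steering* trial, with
$$\xi_t=\frac{\bar v'(s)+\bar v(s)-\sigma\bar b}B,\qquad\mu_t=\begin{cases}\gamma&\text{if $t$ is late,}\\0&\text{otherwise,}\end{cases}\qquad q_t=\pm\sqrt{1-\|\xi_t\|^2-\mu_t^2}.$$
For now the signs are independent and uniform; they will be fixed at the end. Any $B$ consecutive trials meet $O(1)$ batches and contain $O(\varepsilon B)$ trials that are not steering trials.

The comparison vector is $u=\mathbf e/\gamma$. Its norm is $\lceil\varepsilon^{-4}\rceil$ in Case I and $O(\varepsilon^{-2}B/d)$ in Case II. Its hinge loss is $1$ per trial before the margin batch, $O(B)$ on that batch, and $0$ afterwards. So the norm and the loss are as claimed, whatever the signs. It remains to prove hardness.

### 3.2 Analysis

We need a Chernoff bound for the contents of the store. It must allow the inserted examples to depend on earlier evictions. The proof is in Appendix B.

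**Lemma 9.** *Fix a sequence of examples and let $\rho=1-1/B$. Let $f_i\in[0,1]$ be a function of the trial in which the $i$-th mistake occurs, with $f_i=0$ for $i\le B$. Put $X_k=\sum_{i\in\mathcal S_k}f_i$ and $\bar X_k=\sum_{i\le k}\rho^{k-i}f_i$. For all $k\ge B$, $\varepsilon\in(0,1]$ and $x>0$,*
$$\mathbb P\bigl(k\le M\text{ and }|X_k-\bar X_k|>\varepsilon\bar X_k+x/\varepsilon\bigr)\le2e^{-x}.$$

From now on subscripts denote trials. Let $V_t$ be the sum of the $q_i$ stored after trial $t$. Call trial $t$ *regular* if it satisfies the condition for its type:

- a steering trial: any choice of sign that avoids a mistake has $q_tV_{t-1}\ge1/\varepsilon$;
- a marker: it is a mistake;
- a seed: it is a mistake if and only if no copy of it is stored;
- a cell vector: it is a mistake if no copy of it is stored.

Trials of the margin batch are always regular. Regularity is determined by the history before the trial. We shall show that all trials are regular on an event $\mathcal E$ of high probability, defined by three requirements.

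**(E1)** The estimate of Lemma 9 holds with $x=\varepsilon^2n$, for every $k$ and every $t\le t_{\max}$, for the following functions of the trial $i$:

- the indicator of steering trials, and its products with $q_i$ and with the coordinates of $B\xi_i/R(t/B)$ and $Bq_i\xi_i/R(t/B)$;
- the indicators of seed trials and of the margin batch;
- for each cell, the indicators of its latest cohort begun before $t$ and of its earlier cohorts;
- the indicator of markers, and its product with $\cos(4(t-i)/B)$.

Each function is restricted to $1\le i<t$, split into positive and negative parts, and scaled by a constant into $[0,1]$. The steering vectors $\xi_i$ lie in a fixed subspace of dimension $J+3$, in which we take coordinates. So there are $O(1)$ functions for each $t$.

**(E2)** For every $t$, summing over the steering trials $i<t$,
$$\Bigl|\sum e^{-(t-i)/B}q_i\Bigr|\le\varepsilon B,\qquad\Bigl\|\sum e^{-(t-i)/B}q_i\xi_i\Bigr\|\le\varepsilon R(t/B).$$

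**(E3)** Let $\Psi_t=\sqrt{\varepsilon^{-2}+V_t^2}-\varepsilon^{-1}$, and let $I_t$ indicate a steering trial without a mistake. Let $E_t$ be $\Psi_t+I_t/2$ minus its expectation given the history before trial $t$. Then $\sum_{i\le t}(1-\frac1{2B})^{t-i}E_i\le\varepsilon B$ for every $t$.

Apply Lemma 9 conditionally on the signs to (E1), Hoeffding's inequality to (E2), and Azuma's inequality with $|E_t|\le5$ to (E3). For large $C$ this gives
$$\mathbb P(\mathcal E^c)\le O(t_{\max}^2)\,e^{-\varepsilon^2n}+O(t_{\max})\,e^{-\Omega(\varepsilon^2B)}\le e^{-d/C}, \tag{7}$$
because $t_{\max}\le2e^{2d/C}$ and $n=\Omega(\varepsilon^2d)$.

**Lemma 10.** *Suppose that $\mathcal E$ holds and that all trials before $t$ are regular. Then any $B$ consecutive trials before $t$ contain $O(\varepsilon B)$ steering trials without a mistake. Moreover, let $f$ be one of the functions listed in (E1) for this $t$. If $f$ is nonzero on at most $\omega$ out of any $B$ consecutive trials, where $\omega\ge n/2$, then at the start of trial $t$*
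$$\sum_{i\text{ stored}}f(i)=\sum_{i<t\text{ mistaken}}e^{-(t-i)/B}f(i)+O(\varepsilon\omega). \tag{8}$$

*Proof:* Let $\psi(V)=\sqrt{\varepsilon^{-2}+V^2}$ and consider a trial $i<t$, with $V=V_{i-1}$. Since $\psi''\le\varepsilon$ and $|V_i-V|\le2$,
$$\Psi_i-\Psi_{i-1}\le\psi'(V)(V_i-V)+2\varepsilon .$$
A regular steering trial is a mistake with probability at least $1/2$, and the evicted padding coordinate has mean $V/B$. Eviction thus contributes at most $-V\psi'(V)/(2B)\le-\Psi_{i-1}/(2B)$ to the conditional mean of the right-hand side.

If both signs give a mistake, insertion contributes $0$ and $I_i=0$. Otherwise $|V|\ge1/\varepsilon$, and only the sign opposite to $V$ gives a mistake. Then insertion contributes at most $-|q_i|/(2\sqrt2)\le-1/4$, while $I_i/2$ has mean $1/4$. In both cases
$$\mathbb E[\Psi_i+I_i/2\mid\text{history}]\le\Bigl(1-\frac1{2B}\Bigr)\Psi_{i-1}+2\varepsilon .$$
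In the other trials $q_i=0$, and the same inequality holds with an extra $1/2$ on the right, since $\Psi_{i-1}\le B$. Unrolling the recurrence, with (E3) and $\Psi_0\le1$, gives $\sum_{i\le t'}(1-\frac1{2B})^{t'-i}I_i=O(\varepsilon B)$ for all $t'<t$. This proves the first claim.

It follows that the number $k_i$ of mistakes between trials $i$ and $t$ is $t-i-O(\varepsilon)(t-i+B)$. Hence $|\rho^{k_i}-e^{-(t-i)/B}|=O(\varepsilon)\,e^{-(t-i)/(2B)}$, and (8) follows from (E1). □

**Lemma 11.** *For a suitable choice of the constants, if $\mathcal E$ holds and all trials before $t$ are regular, then trial $t$ is regular.*

*Proof:* We may assume that $t$ is outside the margin batch. Write $s=t/B$, $R=R(s)$, $V=V_{t-1}$, and decompose the current weight vector as $w=\tilde w+\alpha\mathbf e+\beta\mathbf f$. Sums over examples run over the store. Call copies of seeds and cell vectors *heavy*, and call steering examples and markers *light*.

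*Step 1: the store.* By (8) there are $O(d)=O(R^2)$ heavy examples, of which $O(n)$ lie in each cell. There are $O(\gamma B)$ markers and examples from the margin batch. Hence $a+\sum q_i^2=(1+O(\varepsilon))B$.

Now use (8), (E2), and the identity $\int_0^se^{y-s}(\bar v'+\bar v)(y)\,dy=\bar v(s)$. All but $O(\varepsilon B)$ of any $B$ consecutive earlier trials were mistaken steering trials, so
$$\sum_{\rm steering}\xi_i=\bar v(s)-\sigma(1-e^{-s})\bar b+O(\varepsilon R),\qquad\sum q_i\xi_i=O(\varepsilon R),\qquad\sum_{\rm steering}q_i=O(\varepsilon B). \tag{9}$$
Steering vectors $\xi_i$ have norm $O(R/B)$. Those of markers have norm $O(1/R)$, and markers occur only when $R=R_1$. Therefore
$$\sum_{\rm light}\|\xi_i\|^2=O(\varepsilon^2),\qquad\sum_{\rm markers}\|\xi_i\|+\sum_{\rm light}\mu_i\|\xi_i\|=O(\varepsilon^2R). \tag{10}$$

Suppose that $t$ is late, and let $x$ be the time since the margin batch ended. Each pair in that batch caused one or two mistakes. Up to $O(\varepsilon\gamma B)$, the store thus holds between $\gamma Be^{-x}$ and $2\gamma Be^{-x}$ of its examples, and $\gamma B(1-e^{-x})$ markers. So
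$$\sum\mu_i^2\ge(1-O(\varepsilon))\gamma B,\qquad\sum|\mu_i|=O(\gamma B). \tag{11}$$

*Step 2: the weights.* On the signal space let $A_{\rm h}=aI+\sum_{\rm heavy}\xi_i\xi_i^\top$. This matrix is block diagonal with respect to the plane, the individual seeds, and the cells. The equation $Aw=v$ reads
$$A_{\rm h}\tilde w=\sum_{\rm light}\xi_i(1-p_i)+\sum_{\rm heavy}\xi_i(1-\alpha\mu_i), \tag{12}$$
$$\Bigl(a+\sum\mu_i^2\Bigr)\alpha=\sum\mu_i(1-\tilde w^\top\xi_i-\beta q_i), \tag{13}$$
$$\Bigl(a+\sum q_i^2\Bigr)\beta=V-\tilde w^\top\sum q_i\xi_i-\alpha\sum q_i\mu_i, \tag{14}$$
where $p_i=\tilde w^\top\xi_i+\alpha\mu_i+\beta q_i$.

Write $\|y\|_P^2=y^\top Py$ and put $W=\|\tilde w\|_{A_{\rm h}}/R$. For any coefficients $c_i$,
$$\Bigl\|\sum_{\rm heavy}c_i\xi_i\Bigr\|_{A_{\rm h}^{-1}}^2\le\sum_{\rm heavy} c_i^2 . \tag{15}$$
From (9), (10), (12) and (15) we get $W=O(1)+O(\varepsilon)(W+|\alpha|+|\beta|)$. If $t$ is not late, then $\alpha=0$. If it is late, then (11), (13) and $\sum_{\rm heavy}|\tilde w^\top\xi_i|=O(R^2W)$ give $|\alpha|=O(1+W+|\beta|)$. Finally, (14) gives $|\beta|\le1+O(\varepsilon)(1+W+|\alpha|)$. For small $\varepsilon$ these three inequalities imply
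$$W,\ |\alpha|=O(1),\qquad|\beta|\le1+O(\varepsilon),\qquad\Bigl(a+\sum q_i^2\Bigr)\beta=V+O(\varepsilon R^2). \tag{16}$$
Within a cell, the heavy sum in (12) has $A_{\rm h}^{-1}$-norm $O(\sqrt n)=O(\varepsilon R)$ by (15). Hence
$$\tilde w=A_{\rm h}^{-1}\bar v(s)+O(\varepsilon R)\quad\text{on the plane and the cells.} \tag{17}$$

*Step 3: seeds.* The seed component of the light sum in (12) is exactly $-\nu\bar b$, where, by (8), (9) and (16),
$$\nu=\frac\sigma B\sum_{\rm steering}(1-p_i)=\sigma(1-e^{-s})+O(\varepsilon).$$
By the regularity of earlier trials, each seed has at most one stored copy. So $\tilde w^\top b_i$ equals $-\nu/a$ if $b_i$ is not stored, and $(1-\nu)/(a+1)+O(\varepsilon)$ if it is. During the first batch $\nu=0$, and each seed is a mistake. In later batches $s\ge1$, and these two values are respectively negative and positive by a constant. The margin coordinate adds only $O(\gamma)$. Thus seed trials are regular.

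Let $X$ be the number of stored seeds and $\bar X$ the corresponding discounted sum in (8), so that $X=\bar X+O(\varepsilon m)$. A seed batch that starts with $X$ stored seeds causes at least $m-X$ mistakes. At its end, therefore, $\bar X\ge(1-O(\varepsilon))m$. The next seed batch ends at most $1+O(\varepsilon)$ time units later. So $X\ge(1/e-O(\varepsilon))m\ge m/3$ at all times after the first batch. At such times,
$$\sigma\,\tilde w^\top\bar b\ge\sigma m\Bigl(\frac1{3(a+1)}-\frac\sigma a-O(\varepsilon)\Bigr)\ge c_1m,\qquad c_1=\frac\sigma{7(a+1)}. \tag{18}$$

*Step 4: cells.* Fix a cell $j$. Its block of $A_{\rm h}$ is $A_j=aI+\sum_iN_i\phi_{j,i}\phi_{j,i}^\top$, where $N_i$ counts the stored copies of $\phi_{j,i}$, late ones with weight $1-\gamma^2$. Let $Z$ have columns $\phi_{j,i}$, and put $a'=a/(1-L/n)$ and $\kappa=L/(L+1-L/n)$. Then
$$Z^\top A_j^{-1}Z=\bigl(a(Z^\top Z)^{-1}+\mathrm{diag}(N_i)\bigr)^{-1},\qquad a(Z^\top Z)^{-1}=a'\bigl(I-\kappa\mathbf 1\mathbf 1^\top/n\bigr).$$
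Let $\pi_i=\sqrt n\,\phi_{j,i}^\top A_j^{-1}g_j$. The average of the $\pi_i$ is $G_j=g_j^\top A_j^{-1}g_j$, and the last display gives $(a'+N_i)\pi_i=1+a'\kappa G_j$. Therefore
$$G_j=\Bigl(\frac1{H_j}-a'\kappa\Bigr)^{-1}\le\frac{L+1}a,\qquad H_j=\frac1n\sum_i\frac1{a'+N_i}. \tag{19}$$

Suppose that trial $t$ presents $\phi_{j,i}$ and that $N_i=0$. The current cohort became due less than $\tau$ ago, and the previous one in this cell, if any, at least $4\tau$ ago. So the coefficient of $g_j$ in $\bar v(s)$ is $-\eta R$. The cell component of the light sum in (12) is an exact multiple of $g_j$, with coefficient $-\eta R+O(\varepsilon R)$. Since $\pi_i\ge1/a'$ and $R/\sqrt n\ge1/\varepsilon$, it contributes at most $-\eta/(2a'\varepsilon)$ to $\tilde w^\top\phi_{j,i}$.

The heavy sum contributes to $\tilde w$, in this cell, a vector of norm $O(\sqrt n)$. That vector is orthogonal to $e_{j,i}$, because $e_{j,i}$ is an eigenvector of $A_j$ orthogonal to all stored heavy examples. Its inner product with $\phi_{j,i}$ is thus $\sqrt{L/n}\cdot O(\sqrt n)=O(1)$. For small $\varepsilon$ the trial is a mistake, so cell trials are regular.

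Next suppose that the latest cohort $r$ of cell $j$ has age $y=s-r\tau\in[\tau,3\tau]$. Take $J$ so large that $e^{-J\tau}\le1/2$. By (8), at most $(2e^{-J\tau}+O(\varepsilon))n$ indices had a stored copy when that cohort began. Every other index received exactly one copy. By (8) again, the fraction of all $n$ indices with a surviving copy from this cohort is within $2e^{-J\tau}+O(\varepsilon)$ of $e^{-y}$. Comparing (19) with the definition of $G$, we obtain
$$|G_j-G(y)|\le C'e^{-J\tau}+O(\varepsilon). \tag{20}$$
Here and below, $C'$ denotes constants that depend only on $a$, $L$, $\tau$ and $\zeta$.

*Step 5: steering trials.* Put $P=R^{-2}(\bar v'+\bar v)^\top A_{\rm h}^{-1}\bar v$, evaluated at $s$. If $t$ is a steering trial, then (17) and (18) give
$$B\,\tilde w^\top\xi_t\le(P+O(\varepsilon))R^2-c_1m. \tag{21}$$

Consider first Case I with $s\ge1$. Put $\varrho=R'/R\in[0,\lambda]$. Let $\ell_j,\ell_j'$ be the values of $\ell,\ell'$ at the age of the latest cohort of cell $j$, or $0$ if there is none. Then
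$$P=\sum_jG_j(\ell_j-\eta)\bigl(\ell_j'+(1+\varrho)(\ell_j-\eta)\bigr)+\frac{(1+\varrho)\eta^2}a .$$
At most two of the $\ell_j$ are nonzero. By (6), (19) and (20),
$$P\le-\lambda+C'(e^{-J\tau}+J\eta)+O(\varepsilon).$$
We choose $J$, and then $\eta$, so that the middle term is at most $\lambda/2$.

In Case II, and in Case I with $s<1$, we have $R\le eR_0$. By (19), $P\le C_0$ for a constant $C_0$ independent of $c_0$ and $\varepsilon$. We choose $c_0$ so that $(C_0+1)e^2c_0^2\le c_1/2$.

In every case, (21) now gives $\tilde w^\top\xi_t\le-c_2R^2/B$ with $c_2>0$ independent of $\varepsilon$. Also $\alpha\mu_t=O(\varepsilon^2R^2/B)$. A sign that avoids a mistake must therefore satisfy $\beta q_t\ge c_2R^2/(2B)$. By (16), it then satisfies
$$q_tV\ge c_2R^2/4-O(\varepsilon R^2)\ge1/\varepsilon$$
for small $\varepsilon$ and large $C$. So steering trials are regular.

*Step 6: markers.* Let $t$ be a marker, and let $x$ be as in Step 1. By (17), every marker $i\le t$ has
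$$\tilde w^\top\xi_i=-10\cos(4(t-i)/B)+O(\varepsilon).$$
We bound the right-hand side of (13), up to $O(\varepsilon\gamma B)$, in three parts.

- The margin batch contributes at most $2\gamma Be^{-x}$.
- By (8), the markers contribute $\gamma B\int_0^xe^{-y}(1+10\cos4y)\,dy$. This is at most $\gamma B(6-e^{-x})$, since $\bigl|\int_0^xe^{-y}\cos4y\,dy\bigr|\le2/\sqrt{17}<1/2$.
- The examples with $\mu_i=\gamma$ contribute at most $2\gamma B$, since $|\beta|\le1+O(\varepsilon)$ and their values $|\tilde w^\top\xi_i|$ sum to $O(R^2)=O(\varepsilon^2B)$.

The total is at most $(9+O(\varepsilon))\gamma B$, so $\alpha\le9+O(\varepsilon)$ by (11). Hence $w^\top z_t\le-1+O(\varepsilon)<0$, and the marker is a mistake. □

*Proof of Theorems 5 and 6:* By induction and Lemma 11, all trials are regular on $\mathcal E$. By the first part of Lemma 10, all but an $O(\varepsilon)$ fraction of the trials are then mistakes. We take $\varepsilon$ so small that this fraction is below $1\%$. By (7) and averaging, there is a fixed choice of signs for which $\mathcal E$ has probability at least $1-e^{-d/C}$ over the evictions. That sequence is hard. The norm and the hinge loss of $u$ were bounded in Section 3.1. □

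## 4 Conclusions and open problems

On unit-norm instances, uniform eviction gives the second-order Perceptron a shifting bound with a budget polynomial in the dimension and the comparison norm when $a\ge1$. For every fixed $a<1$ it does not, even without shifts. For fixed $a>1$ and $C\ln B\le d\le B/C$, the trade-off of the algorithm is $U=\Theta(B/d)$.

Three questions remain. At the critical value $a=1$, our results place the largest admissible norm between the orders $B/d^2$ and $B/d$, and we do not know the correct exponent. Our lower bounds do not cover $d<C\ln B$, which includes a fixed dimension with a growing budget. Finally, evicting vector $i$ with probability proportional to $1-h_i$, as in the reverse iterative volume sampling of Dereziński and Warmuth (2018), cancels the factor $1+\chi_i$ in (1). It would be interesting to know whether that rule has a shifting bound for all $a>0$.

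## Appendix A: Proof of Lemma 1

Since $\Phi=\sum p_i=a\|w\|^2+\sum p_i^2$, expanding the definition of $T_i$ gives
$$\sum T_i=|\mathcal S|+\sum\chi_i-2\sum\chi_ip_i-\Bigl[2a\|w\|^2+\sum(1-\chi_i)p_i^2\Bigr].$$
As $\chi_i\le1$, we have $\sum\chi_i^2\le\sum\chi_i\le2\sum h_i\le2\Gamma$. Hence $2|\sum\chi_ip_i|\le\delta\Phi/2+4\Gamma/\delta$. It suffices to show that the bracket is at least $\delta\Phi$. If $\delta=1-1/a$, this follows from $\chi_i\le1/a$.

Suppose that $\delta=1/(5\sqrt\Gamma)$. Let $\mathcal H=\{i:\chi_i>1-\delta\}$ and $n=|\mathcal H|$. If $n=0$ we are done. Each member of $\mathcal H$ has $h_i>1/3$, so $n\le3\Gamma$. Let $K$ be the Gram matrix of these vectors. By the Schur complement formula and $a\ge1$,
$$\bigl[(K+I)^{-1}\bigr]_{ii}=\Bigl(1+z_i^\top\Bigl(I+\sum_{j\in\mathcal H\setminus i}z_jz_j^\top\Bigr)^{-1}z_i\Bigr)^{-1}\le\frac1{1+\chi_i}\le\frac{1+\delta}2 .$$
The eigenvalues $\lambda_j$ of $K$ sum to $n$, so
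$$\sum_j\frac{(\lambda_j-1)^2}{1+\lambda_j}=\sum_j\Bigl(\lambda_j-3+\frac4{1+\lambda_j}\Bigr)\le2n\delta .$$
Each term is nonnegative and at least $\lambda_j-3$. Thus $\|K\|\le3+6\Gamma\delta$, and $\delta\|K\|\le3/5+6/25<1$. It follows that $\delta\sum_{i\in\mathcal H}p_i^2\le\|w\|^2\le a\|w\|^2$. Outside $\mathcal H$ we have $1-\chi_i\ge\delta$, and inside it $1-\chi_i\ge0$. So the bracket is at least $a\|w\|^2+\delta\sum p_i^2\ge\delta\Phi$. □

## Appendix B: Proof of Lemma 9

If $x_1,\dots,x_B>-1$ are all nonnegative or all nonpositive, then
$$\frac1B\sum_i\prod_{l\ne i}(1+x_l)\le\prod_l(1+\rho x_l). \tag{22}$$
Indeed, divide by $\prod_l(1+x_l)$ and put $y_l=-x_l/(1+x_l)$. Then (22) becomes the Weierstrass product inequality $1+\sum_ly_l/B\le\prod_l(1+y_l/B)$.

Fix $\theta=\pm\varepsilon$ and let $c_i=e^{\theta f_i}-1$. By convexity, $c_i\le(e^\theta-1)f_i$. For $B\le j\le k$, set $Y_j=0$ if $j>M$, and otherwise
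$$Y_j=\prod_{i\in\mathcal S_j}(1+\rho^{k-j}c_i)\cdot\exp\Bigl(-(e^\theta-1)\sum_{i\le j}\rho^{k-i}f_i\Bigr).$$
Apply (22) to the eviction, and $1+\rho^{k-j}c_j\le\exp(\rho^{k-j}(e^\theta-1)f_j)$ to the insertion. This gives $\mathbb E_jY_j\le Y_{j-1}$, so $\mathbb EY_k\le1$.

When $k\le M$ we have $Y_k=\exp(\theta X_k-(e^\theta-1)\bar X_k)$, and $e^\theta-1\le\theta+\theta^2$. By Markov's inequality, the event that $k\le M$ and $\theta(X_k-\bar X_k)>\theta^2\bar X_k+x$ has probability at most $e^{-x}$. The two signs of $\theta$ give the lemma. □
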